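# Every Shrinkage First Stage Is a Complete Subset Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete subset averaging (CSA) 2SLS estimator averages the first-stage projections over all subsets of $k$ out of $K$ instruments. It changes when the instruments are replaced by another basis of the same space. We determine all the first stages that arise in this way: they are exactly the symmetric matrices on the instrument space with trace $k$ and eigenvalues in $(0,1)$. Hence a linear GMM estimator with positive definite weights, such as ridge-regularized 2SLS, is identical to CSA-2SLS in some basis if and only if the effective rank of its weight matrix exceeds $k$. The proof is constructive, and the average collinearity of the basis satisfies a dimension-free bound. We also show that the choice of basis can set the $K-1$ estimates with $k<K$ to any prescribed values. If $k$ minimizes the approximate mean squared error, the attainable estimates remain dense in the real line. If $k$ minimizes the Mallows criterion, they are confined to an interval, which we find exactly.

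## 1 Introduction

A set of instruments can be written down in many equivalent ways. Lags may enter in levels or in differences, any category of a set of dummies may be omitted, and a polynomial may be expanded in any basis. We call such a choice a *coding*. Two-stage least squares (2SLS) depends only on the space that the instruments span, so the coding is rarely discussed.

Lee and Shin (2021) reduce the many-instruments bias of 2SLS by replacing its projection matrix with the average of the projections on all subsets of $k$ instruments, the CSA-$P$ matrix. They show that their estimator equals 2SLS when the instruments are orthogonal, and they point out that orthogonalizing correlated instruments changes it. Thus one coding switches the method off. We ask what the other codings do. Which first stages and which estimates can complete subset averaging produce from a given instrument space?

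We give three results. First, every symmetric smoother on the instrument space with $k$ degrees of freedom and eigenvalues in $(0,1)$ is exactly a CSA-$P$ matrix. The Tikhonov estimator of Carrasco (2012), the shrinkage estimator of Okui (2011) and the positively weighted averages of Kuersteiner and Okui (2010) are therefore CSA-2SLS estimators for suitable codings. Second, the coding can be found by a simple iteration. The geometric mean of its variance inflation factors is bounded in terms of $k/K$ and the extreme eigenvalues of the target alone. Third, we obtain the range of the estimate itself, for fixed $k$ and for two data-driven choices of $k$.

Two limitations should be kept in mind. The collinearity bound concerns an average and has a large constant. The ranges of estimates are worst cases over codings that may depend on the outcome, so they measure the scope for specification search and do not describe a typical coding.

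We now turn to related work. Elliott, Gargano and Timmermann (2013) connect complete subset regression with ridge regression, the connection being exact for orthonormal regressors. LeJeune, Javadi and Baraniuk (2020) prove asymptotic equality of the optimally tuned risks for isotropic Gaussian regressors. Patil and Du (2023) and Patil and LeJeune (2024) give asymptotic equivalences for subsampled observations and for asymptotically free sketches. Mutný, Dereziński and Krause (2020) obtain an exact ridge identity by giving determinantal weights to subsets of all sizes. These papers start from a design or a sampling scheme and compute its average. We solve the inverse problem exactly, with equal weights, one subset size and an arbitrary target.

For $k=1$ our first theorem is a form of the Schur–Horn theorem (Horn, 1954). For general $k$, the difficulty is that only $K$ vectors control all $\binom Kk$ subspaces. Moving a family of subspaces by one linear map so as to prescribe its average projection is a scaling problem (Tyler, 1987; Forster, 2002). Biliotti and Ghigi (2013), following Bourguignon, Li and Yau (1994), show that every interior target is attained when the distribution of the subspaces gives no mass to hyperplane sections. This excludes finite families. Franks (2018) gives a general criterion and an algorithm for approximate scaling to a specified target. Our triangular iteration and its potential function are instances of his. The new ingredient is inequality (6) below. It shows that for complete subsets every target is feasible, and it also delivers exact attainment and the collinearity bound.

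Our ranges of estimates are in the tradition of Chamberlain and Leamer (1976). Andrews, Chen and Tecchio (2025) show that the $J$-statistic measures how far a free choice of weight matrix can move a GMM estimate. We find that a user of CSA-2SLS has this freedom without choosing any weights, and we determine how much of it survives the selection of $k$.

Section 2 sets out the model. Section 3 characterizes the CSA-$P$ matrices, and Section 4 extends the characterization. Section 5 studies the estimates. All proofs are in the Appendix.

## 2 Model and Estimator

The model is
$$y=X\beta+\varepsilon,\qquad X=f+u,$$
where $y$ is $N\times1$, $X$ is $N\times d$, and $f$ is the conditional mean of $X$ given the instruments. Exogenous regressors that enter every subset can be partialled out without changing the estimator, so we omit them. The theorems are finite-sample statements and need no assumption on the errors.

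The instruments span a $K$-dimensional space $\mathcal Z\subset\mathbb R^N$ with orthogonal projection $P$. We assume that $PX$ has rank $d<K$.

**Definition.** A *coding* is an $N\times K$ matrix $Z=(z_1,\dots,z_K)$ whose columns form a basis of $\mathcal Z$.

For $S\subset\{1,\dots,K\}$, let $Z_S$ collect the columns in $S$ and let $P_S$ project on their span. The CSA-$P$ matrix and the CSA-2SLS estimator are
$$P^k(Z)=\binom Kk^{-1}\sum_{|S|=k}P_S,\qquad \widehat\beta_k(Z)=\big(X'P^k(Z)X\big)^{-1}X'P^k(Z)y .$$
Neither changes when a column of $Z$ is rescaled. For every coding, $\widehat\beta_K$ is the 2SLS estimator. Throughout, $\|\cdot\|$ is the Frobenius norm.

## 3 Range of the CSA-$P$ Matrix

### 3.1 Exact Range

Let $\mathcal A_k$ be the set of symmetric matrices $A=PAP$ whose $K$ eigenvalues on $\mathcal Z$ lie in $(0,1)$ and sum to $k$.

**Theorem 1.** *For $1\le k<K$,*
$$\{P^k(Z): Z\text{ is a coding}\}=\mathcal A_k .$$

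The closure of $\mathcal A_k$ is the convex hull of all projections on $k$-dimensional subspaces of $\mathcal Z$. Up to its boundary, then, equal weights on the subsets of one basis produce everything that arbitrary weights on arbitrary $k$-dimensional first-stage models can produce. For example, if the ridge matrix $Z(Z'Z+\alpha I)^{-1}Z'$, $\alpha>0$, has trace $k$, then it equals $P^k(\widetilde Z)$ for a coding $\widetilde Z$ that depends only on $Z$ and $\alpha$.

The estimator is unaffected by the scale of its first stage, so the restriction on the trace can be removed. Any linear GMM estimator with positive definite weights has the form $\widehat\beta_W=(X'WX)^{-1}X'Wy$, where $W=PWP$ is symmetric and positive definite on $\mathcal Z$.

**Corollary 1.** *Let $1\le k<K$.*

*(i) There is a coding with $\widehat\beta_k(Z)=\widehat\beta_W$ for all $(y,X)$ if and only if*
$$k<\operatorname{tr}(W)/\lambda_{\max}(W).$$

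*(ii) $\widehat\beta_k(Z)$ equals 2SLS for all $(y,X)$ if and only if the columns of $Z$ are orthogonal.*

The "if" half of (ii) is due to Lee and Shin (2021). By (i), any guarantee for CSA-2SLS that holds for all codings must also hold for every GMM estimator of effective rank above $k$. An advantage over those estimators has to come from information contained in the coding.

**Example (Equicorrelated Instruments).** Let $Z'Z=(1-\rho)I+\rho\mathbf 1\mathbf 1'$ and $v=Z\mathbf 1/\|Z\mathbf 1\|$. Symmetry under permutations gives
$$P^k=a_1vv'+a_2(P-vv'),\qquad a_1=\frac{k\{1+(K-1)\rho\}}{K\{1+(k-1)\rho\}},\qquad a_2=\frac{k-a_1}{K-1}.$$
As $\rho$ runs over $(-1/(K-1),1)$, $a_1$ runs over $(0,1)$. Rotating the coding within $\mathcal Z$ makes $v$ any unit vector and leaves the correlations unchanged. This gives the targets in Theorem 1 that have $K-1$ equal eigenvalues.

### 3.2 Implementation and Collinearity

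Write the target as $A=QDQ'$, where $Q$ is an orthonormal basis of $\mathcal Z$ and $D=\operatorname{diag}(a_1,\dots,a_K)$ with $a_1\ge\dots\ge a_K$. Draw $B_0$ uniformly from the $K\times K$ orthogonal matrices and iterate
$$P^k(B_n)=L_nL_n',\qquad B_{n+1}=D^{1/2}L_n^{-1}B_n, \tag{1}$$
where $L_n$ is the lower triangular Cholesky factor. The $n$th coding is $Z_n=QB_n$.

One might suspect that an exact representation needs instruments that become ever more collinear as $K$ grows. To measure this, let $\mathrm{VIF}_j=(Z'Z)_{jj}\{(Z'Z)^{-1}\}_{jj}$ be the variance inflation factor of instrument $j$. Put
$$p=k/K,\qquad k_*=\min(k,K-k),\qquad \gamma=3+\log(K/k_*).$$

**Theorem 2.** *Let $1\le k<K$ and $A\in\mathcal A_k$.*

*(i) With the expectation taken over $B_0$,*
$$E\sum_{n=0}^\infty\|P^k(Z_n)-A\|^2\le4k_*\gamma .$$
*Almost surely, after the columns are scaled to unit length, every limit point $Z$ of $(Z_n)$ is a coding with $P^k(Z)=A$.*

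*(ii) Suppose that $\delta p\le a_i\le1-\delta(1-p)$ for all $i$ and some $\delta\in(0,1]$. Then there is a coding with $P^k(Z)=A$ and*
$$\frac1K\sum_{j=1}^K\log\mathrm{VIF}_j\le\frac{13\gamma}{\delta^2}.$$

The bound in (i) is the same for every target. The bound in (ii) depends on $K$ only through the ratio $k/K$.

## 4 Range under Different Circumstances

We next allow redundant instruments, as occur when $K>N$, and averaging over several subset sizes. Let $\dim\mathcal Z=r$ with $2\le r\le K$. A coding is now an $N\times K$ matrix any $r$ columns of which form a basis of $\mathcal Z$. Take weights $w_1,\dots,w_r\ge0$ that sum to one, with $w_r<1$, and define $P^w=\sum_kw_kP^k$.

**Theorem 3.** *Let $A=PAP$ be symmetric, with eigenvalues $a_1\ge\dots\ge a_r$ on $\mathcal Z$, and put*
$$g_s=\sum_{k=1}^rw_k\min(k,s)-\sum_{i=1}^sa_i .$$

*(i) $A=P^w(Z)$ for some coding if and only if*
$$g_1,\dots,g_{r-1}>0\quad\text{and}\quad g_r=0. \tag{2}$$

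*(ii) If $r=K$, the same holds when each $P^k$ averages only over the $K$ windows $\{j,\dots,j+k-1\}$, with indices modulo $K$.*

Theorem 1 is the case $r=K$, $w_k=1$. By (ii), any average of $\binom Kk$ subset regressions is exactly an average of $K$ rolling-window regressions in another coding.

## 5 Subset Size Choice and Sensitivity

We return to $r=K$ and take one endogenous regressor. Define
$$x=PX,\quad e=P(y-X\widehat\beta_K),\quad \widetilde\sigma_\varepsilon^2=\frac{\|y-X\widehat\beta_K\|^2}N,\quad\widetilde\sigma_u^2=\frac{\|X-x\|^2}N,$$
and assume that $e\ne0$ and $\widetilde\sigma_u^2>0$. The 2SLS standard error, the Sargan statistic and a first-stage $F$-statistic (with divisor $K-1$) are
$$\mathrm{se}=\frac{\widetilde\sigma_\varepsilon}{\|x\|},\qquad J=\frac{\|e\|^2}{\widetilde\sigma_\varepsilon^2},\qquad F=\frac{\|x\|^2}{(K-1)\widetilde\sigma_u^2}.$$
None of them depends on the coding. We have $x'e=0$ and
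$$\widehat\beta_k-\widehat\beta_K=\frac{e'P^kx}{x'P^kx}. \tag{3}$$

The coding matters even when the correlation matrix is held fixed. In the Example, let $\kappa=a_1/a_2$ and $v=\cos\phi\,x/\|x\|+\sin\phi\,e/\|e\|$. Then (3) equals
$$\mathrm{se}\sqrt J\,\frac{(\kappa-1)\tan\phi}{\kappa+\tan^2\phi},$$
with extreme values $\pm\,\mathrm{se}\sqrt J(\kappa-1)/(2\sqrt\kappa)$. The simulations of Lee and Shin (2021) include $K=20$ and $\rho=0.5$, where their approximate mean squared error (MSE) criterion mostly selects $k=1$. For these values $\kappa=21$, and the estimate can move by about $2.18\sqrt J$ standard errors in either direction.

A natural check is to compare the estimates across subset sizes. The next result shows that this gives no protection against the choice of coding.

**Theorem 4.** *For any real numbers $b_1,\dots,b_{K-1}$ there is one coding with $\widehat\beta_k(Z)=b_k$ for all $k<K$.*

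Now let the data choose $k\in\{1,\dots,K\}$. Let $\widehat k_A$ minimize the sample approximate MSE of Lee and Shin (2021, Section 3.2). We use $PX$ and 2SLS as the preliminary estimates, so that these do not depend on the coding. With $\widetilde H=\|x\|^2/N$ and $\widetilde\sigma_{u\varepsilon}=(X-x)'(y-X\widehat\beta_K)/N$, their criterion is proportional to
$$\widetilde\sigma_{u\varepsilon}^2\frac{k^2}N+\widetilde\sigma_\varepsilon^2\Big\{\widetilde e_f^k-\frac{(\widetilde\xi_f^k)^2}{\widetilde H}\Big\}, \tag{4}$$
where
$$N\widetilde e_f^k=X'(I-P^k)^2X+\widetilde\sigma_u^2\{2k-\operatorname{tr}((P^k)^2)\},\qquad N\widetilde\xi_f^k=X'(I-P^k)X-\widetilde\sigma_u^2(N-k).$$
Let $\widehat k_M$ minimize the first-stage Mallows criterion $\|X-P^kX\|^2+2k\widetilde\sigma_u^2$. Ties may be broken in any way.

**Theorem 5.** *Suppose that $K\ge3$ and $F>2$.*

*(i) For every unit vector $q\in\mathcal Z$ with $q'X>0$, there is a sequence of codings along which $P^{\widehat k_A}X/\|P^{\widehat k_A}X\|\to q$. In particular, the values of $\widehat\beta_{\widehat k_A}$ over all codings are dense in $\mathbb R$.*

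*(ii) The closure of the set of values of $\widehat\beta_{\widehat k_M}$ over all codings is the interval with endpoints*
$$\widehat\beta_K\pm\mathrm{se}\sqrt{\frac{2J}{F-2}} .$$

In (i), the estimate and its sandwich standard error both converge to those obtained from the single instrument $q$, since both depend on the first stage only through its direction. The codings used to prove Theorems 4 and 5 are close to singular, unlike those in the equicorrelated calculation above.

The interval in (ii) can be computed from the 2SLS output. Suppose that $E[\varepsilon\varepsilon'\mid\mathcal Z]=\sigma_\varepsilon^2I$, $N/\|x\|^2=O_p(1)$, $\widetilde\sigma_u^2=O_p(1)$ and $K^2/N\to0$. Then $\|e\|^2\le\varepsilon'P\varepsilon=O_p(K)$ and $1/F=O_p(K/N)$, so the half-width is $O_p(K/N)=o_p(N^{-1/2})$. With the Mallows choice, CSA-2SLS is therefore first-order equivalent to 2SLS uniformly over all codings, including those chosen after seeing the data.

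# Appendix

## A Proofs and Lemmas

If $Q$ is an orthonormal basis of $\mathcal Z$, every coding is $QB$ for an $r\times K$ matrix $B$ in *general position*, meaning that any $r$ columns are independent. Moreover, $P^k(QB)=QP^k(B)Q'$.

Let $E_s$ denote the average over subsets $S$ of size $s$. For $1\le s\le r$ define
$$\ell_s(B)=E_s\log\det(B_S'B_S),\qquad \Delta_s(B)=\ell_s(B)-\ell_{s-1}(B),\qquad \ell_0=0 .$$
Let $\sigma^2(j\mid S)$ be the squared distance from column $j$ of $B$ to the span of $B_S$.

Let $U$ consist of the first $r$ rows of a uniformly distributed $K\times K$ orthogonal matrix. For $|S|=s$, let $U_{s,S}$ be the first $s$ rows of $U_S$. Almost surely all these square matrices are nonsingular. We condition on this event and put
$$c_s=-E_s\log\{(\det U_{s,S})^2\}<\infty .$$

### A.1 Proof of Theorems 1 and 3

When $r=K$ and $w_k=1$, condition (2) says that $A\in\mathcal A_k$. Indeed, if $g_K=0$, then
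$$g_s=\sum_{i\le s}(1-a_i)\quad(s\le k),\qquad g_s=\sum_{i>s}a_i\quad(s\ge k). \tag{5}$$
So it suffices to prove Theorem 3.

*Necessity.* Let $A=P^w(Z)$. Taking traces gives $g_r=0$. For $1\le s<r$, let $\Pi$ project on $s$ leading eigenvectors of $A$. By Lemma 1, $\operatorname{tr}(\Pi P^k)<\min(k,s)$ for $k<r$, while $\operatorname{tr}(\Pi P^r)=s$. Since $w_r<1$, it follows that $g_s>0$.

*Sufficiency.* Assume (2). Then $a_1=1-g_1<1$ and $a_r=w_r+g_{r-1}>0$. We must find $B$ in general position with $P^w(B)=D=\operatorname{diag}(a_1,\dots,a_r)$. For lower triangular $T$ with positive diagonal, define
$$\Phi(T)=\sum_kw_k\ell_k(TU)-\sum_ia_i\log T_{ii}^2 .$$
Since $U_S'U_S\preceq I$, we have $\Phi(I)\le0$.

First, we bound $\Phi$ from below. Let $a_{r+1}=0$, $\pi_s=a_s-a_{s+1}\ge0$ and $\Gamma=\sum_{s=1}^r\pi_sc_s$. With $\ell_s$ and $\Delta_s$ evaluated at $TU$, Lemma 3(ii) gives
$$\sum_ia_i\log T_{ii}^2=\sum_s\pi_s\sum_{i\le s}\log T_{ii}^2\le\sum_s\pi_s(\ell_s+c_s)=\sum_ia_i\Delta_i+\Gamma .$$
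Also $\sum_kw_k\ell_k=\sum_i\bar w_i\Delta_i$, where $\bar w_i=\sum_{k\ge i}w_k$. The partial sums of $\bar w_i-a_i$ are the $g_s$. Summing by parts and using $g_r=0$, we obtain
$$\Phi(T)+\Gamma\ \ge\ \sum_{s=1}^{r-1}g_s\{\Delta_s(TU)-\Delta_{s+1}(TU)\}. \tag{6}$$
By Lemma 2, every term on the right is nonnegative.

Second, run iteration (1) from $B_0=U$, with $P^w$ in place of $P^k$. It is well defined by Lemma 1. We have $B_n=T_nU$, where $T_0=I$, $T_{n+1}=R_nT_n$, and $R_n=D^{1/2}L_n^{-1}$ is lower triangular with positive diagonal. Since $R_nP^w(B_n)R_n'=D$, Lemma 3(i) gives
$$\sum_kw_k\{\ell_k(B_{n+1})-\ell_k(B_n)\}\le\operatorname{tr}D-\sum_kw_kk=0 .$$
Using $\log t\ge1-1/t$ and $\|L_n\|^2=\operatorname{tr}D$, we get
$$\Phi(T_n)-\Phi(T_{n+1})\ge2\sum_ia_i\log\frac{\sqrt{a_i}}{(L_n)_{ii}}\ge2\operatorname{tr}D-2\sum_i\sqrt{a_i}(L_n)_{ii}=\|L_n-D^{1/2}\|^2 .$$
Both $L_n$ and $D^{1/2}$ have operator norm at most one, so $\|L_nL_n'-D\|\le2\|L_n-D^{1/2}\|$. Combining these bounds with $\Phi(I)\le0$ and (6) yields
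$$\sum_n\|P^w(B_n)-D\|^2\le4\Gamma, \tag{7}$$
$$\sum_{s<r}g_s\{\Delta_s(B_n)-\Delta_{s+1}(B_n)\}\le\Gamma\quad\text{for all }n. \tag{8}$$

Third, we pass to the limit. Let $\bar B_n$ be $B_n$ with its columns scaled to unit length. Then $P^w(\bar B_n)=P^w(B_n)$ and $\Delta_s(\bar B_n)=\Delta_s(B_n)-\Delta_1(B_n)$. With $g=\min_{s<r}g_s>0$, (8) implies
$$\ell_r(\bar B_n)=\sum_{s=1}^r\{\Delta_s(B_n)-\Delta_1(B_n)\}\ge-r\Gamma/g .$$
By Hadamard's inequality, the finitely many log-determinants averaged in $\ell_r(\bar B_n)$ are nonpositive. Each is therefore bounded below uniformly in $n$. Hence every limit point $B$ of the bounded sequence $(\bar B_n)$ is in general position. The maps $P^w$ and $\Delta_s$ are continuous at such a point. Thus $P^w(B)=D$ by (7), and $B$ also satisfies (8). This proves (i).

For (ii), let $E_s$ average over the $K$ windows of length $s$. Lemmas 1–3 cover this case, and the argument is unchanged. ∎

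### A.2 Proof of Theorem 2

By Lemma 4, $Ec_s\le\varphi(s)$ for a concave function $\varphi$ with $\varphi(0)=0$. Together with $\pi_0=1-a_1$, the numbers $\pi_s$ form a probability distribution on $\{0,\dots,K\}$ with mean $\sum_ia_i=k$. Jensen's inequality and Lemma 4 give $E\Gamma\le\varphi(k)\le k_*\gamma$. Part (i) follows from (7) and the last step of Section A.1.

For (ii), fix $U$ with $\Gamma\le k_*\gamma$, and let $B$ be a limit point as above. Put $m=\lfloor k/2\rfloor$ and $m'=\lfloor(K-k)/2\rfloor$, so that $m+1\le k\le K-m'-1$. By (5), for $m+1\le s\le K-m'-1$,
$$g_s\ge\delta Kp(1-p)/2\ge\delta k_*/4 .$$
Hence (8) gives
$$\Lambda:=\Delta_{m+1}(B)-\Delta_{K-m'}(B)\le4\gamma/\delta .$$

It remains to control the two ends of the sequence $(\Delta_s)$. Lemmas 2 and 5 give
$$\Delta_1(B)-\Delta_{m+1}(B)\le\log(1/\delta)+\Lambda/\delta .$$
Let $B^*=(B')^{-1}$. The columns of $B^*$ outside $S$ span the orthogonal complement of the span of $B_S$, so
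$$P^{K-k}(B^*)=I-P^k(B)\preceq(1-\delta p)I .$$
Jacobi's identity for complementary minors gives $\ell_s(B^*)=\ell_{K-s}(B)-\ell_K(B)$, and so $\Delta_s(B^*)=-\Delta_{K+1-s}(B)$. Applying Lemma 5 to $B^*$ with subset size $K-k$, we obtain
$$\Delta_{K-m'}(B)-\Delta_K(B)\le\log\frac1\delta+\frac{\Delta_k(B)-\Delta_{K-m'}(B)}\delta\le\log\frac1\delta+\frac\Lambda\delta .$$
By Lemma 2, $K^{-1}\sum_j\log\mathrm{VIF}_j=\Delta_1(B)-\Delta_K(B)$. Adding the three bounds shows that this is at most
$$2\log(1/\delta)+(1+2/\delta)\,4\gamma/\delta\le13\gamma/\delta^2 .\qquad∎$$

### A.3 Proof of Theorem 4

Let $\eta_k=b_k-\widehat\beta_K$ for $1\le k<K$, and let $\eta_0=\eta_K=0$. If all $\eta_k$ vanish, an orthogonal coding works. Otherwise, let $j$ be the largest index with $\eta_j\ne0$.

Take $B_h$ from Lemma 6. For $\xi\in(0,\infty)^K$, consider the following $K$ linear equations in $\zeta\in\mathbb R^K$:
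$$\zeta'P^k(B_h)\xi=\eta_k\,\xi'P^k(B_h)\xi,\qquad k=1,\dots,K. \tag{9}$$
As $h\to0$, they converge to a triangular system with diagonal $\xi$. With $\nu_k=\sum_{i\le k}\xi_i^2$, its solution is
$$\zeta^0_k(\xi)=\frac{\eta_k\nu_k-\eta_{k-1}\nu_{k-1}}{\xi_k}.$$
On any compact subset of $(0,\infty)^K$ and for small $h$, (9) therefore has a unique solution $\zeta^h(\xi)$. It is continuous in $\xi$ and converges uniformly to $\zeta^0(\xi)$.

For $\xi=(t,\dots,t,1)'$, the ratio $\|\zeta^0(\xi)\|/\|\xi\|$ tends to zero as $t\to0$. If instead $\xi_{j+1}=t$ and the other entries equal one, then $\zeta^0_{j+1}=-j\eta_j/t$, and the ratio tends to infinity. Fix two vectors at which the ratio lies strictly on opposite sides of $\|e\|/\|x\|$. For small $h$, the intermediate value theorem gives a point $\xi$ on the segment between them at which $\zeta=\zeta^h(\xi)$ satisfies $\|\zeta\|/\|\xi\|=\|e\|/\|x\|$.

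Multiply $\xi$ and $\zeta$ by a common factor so that $\|\xi\|=\|x\|$ and $\|\zeta\|=\|e\|$. This preserves (9), whose last equation says that $\zeta'\xi=0$. Since $x'e=0$, there is an orthonormal basis $Q$ of $\mathcal Z$ with $Q\xi=x$ and $Q\zeta=e$. By (3) and (9), the coding $QB_h$ has the required estimates. ∎

### A.4 Proof of Theorem 5

Given $q$, choose a unit vector $q_\perp\in\mathcal Z$ orthogonal to $q$ such that $x\in\operatorname{span}(q,q_\perp)$. For $|\theta|<\pi/2$, let $q_\theta=\cos\theta\,x/\|x\|+\sin\theta\,e/\|e\|$. Then
$$q_\theta'y/q_\theta'X=\widehat\beta_K+\mathrm{se}\sqrt J\tan\theta . \tag{10}$$

(i) Multiply (4) by $N/\widetilde\sigma_\varepsilon^2$, substitute $X'X=\|x\|^2+N\widetilde\sigma_u^2$, and subtract $N\widetilde\sigma_u^2$. With $\omega=\widetilde\sigma_{u\varepsilon}^2/\widetilde\sigma_\varepsilon^2$, this shows that $\widehat k_A$ minimizes
$$C(k)=\omega k^2+\|P^kx\|^2-\widetilde\sigma_u^2\operatorname{tr}((P^k)^2)-\frac{(x'P^kx-k\widetilde\sigma_u^2)^2}{\|x\|^2}.$$
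In particular,
$$C(1)\le\omega+\|P^1x\|^2,\qquad C(K)=\omega K^2+\psi,\qquad\psi=K\widetilde\sigma_u^2\Big(1-\frac{K\widetilde\sigma_u^2}{\|x\|^2}\Big).$$
Here $\psi>0$ because $F>2$. So $\widehat k_A<K$ whenever $\|P^1x\|^2<\psi$.

Let $v=(1,-1,0,\dots,0)'/\sqrt2$. Choose an orthonormal basis $Q$ of $\mathcal Z$ with $Qv=q$ and $Q\mathbf 1/\sqrt K=q_\perp$, and set
$$Z_{t,h}=Q\{I-(1-t)vv'-(1-h)\mathbf 1\mathbf 1'/K\}.$$
This is a coding for $t,h>0$. For $t>0$ and $h=0$, its kernel is spanned by $\mathbf 1$, so any $K-1$ columns are independent. Thus, for $k<K$, $P^k(Z_{t,h})\to P^k(Z_{t,0})$ as $h\to0$.

All columns of $Z_{t,0}$ are orthogonal to $q_\perp$. The reflection $I-2qq'$ exchanges the first two columns and fixes the others, so it commutes with $P^k(Z_{t,0})$. Hence $q$ is an eigenvector of that matrix. Its eigenvalue $\alpha_k$ is positive, since the first column is not orthogonal to $q$. It follows that
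$$P^k(Z_{t,0})x=\alpha_k(q'x)q\qquad(k<K).$$
Direct calculation gives $\alpha_1=2t^2/(Kt^2+K-2)$.

Fix $t$ so small that $\alpha_1^2\|x\|^2<\psi$, and let $h\to0$. Eventually $\widehat k_A<K$, and the direction of $P^kx$ converges to $q$ for every $k<K$. Density follows from (10).

(ii) Let $A=P^{\widehat k_M}$. Since $\|X-AX\|^2=\|X-x\|^2+\|x-Ax\|^2$, comparison with $k=K$ gives
$$\|x-Ax\|^2\le2(K-1)\widetilde\sigma_u^2=2\|x\|^2/F .$$
The angle $\theta$ between $x$ and $Ax$ is acute by Lemma 1, and $\|x\|^2\sin^2\theta\le\|x-Ax\|^2$. Hence $\tan^2\theta\le2/(F-2)$. Since $e'x=0$, (3) gives
$$|\widehat\beta_{\widehat k_M}-\widehat\beta_K|\le\frac{\|e\|}{\|x\|}\tan\theta\le\mathrm{se}\sqrt{\frac{2J}{F-2}} .$$

Conversely, take $q=q_\theta$ with $\sin^2\theta<2/F$. Let $Q$ be an orthonormal basis of $\mathcal Z$ with first column $q$ and last column $q_\perp$. By Lemma 6, $P^k(QB_h)x\to(q'x)q$ for all $k<K$. The Mallows criterion at $1$ minus its value at $K$ tends to
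$$\|x\|^2\sin^2\theta-2(K-1)\widetilde\sigma_u^2<0 .$$
So eventually $\widehat k_M<K$, and the estimate converges to (10). These limits fill the interior of the interval. ∎

### A.5 Proof of Corollary 1

(i) If $k<\operatorname{tr}(W)/\lambda_{\max}(W)$, then $kW/\operatorname{tr}(W)\in\mathcal A_k$, and Theorem 1 applies.

Conversely, equality of the estimators for all $y$ implies that $P^kX$ and $WX$ have the same column space. As $X$ varies, the map $W^{-1}P^k$ on $\mathcal Z$ must preserve every $d$-dimensional subspace. Since $d<K$, every line is an intersection of such subspaces, so this map is a scalar. Thus $P^k=kW/\operatorname{tr}(W)$, and Lemma 1 gives the inequality.

(ii) By the same argument, equality with 2SLS is equivalent to $P^k=(k/K)P$. This holds for orthogonal columns, because then $P_S=\sum_{j\in S}P_{\{j\}}$. Conversely, the subsets that contain $j$ already contribute $(k/K)\|z_j\|^2$ to $z_j'P^kz_j$. So $P^k=(k/K)P$ forces $P_Sz_j=0$ whenever $|S|=k$ and $j\notin S$, which means that the columns are orthogonal. ∎

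### A.6 Lemmas

In Lemmas 1–3, $B$ is in general position. The averages are over complete subsets or, if $r=K$, may be over windows.

**Lemma 1.** *For $1\le k<r$, $\operatorname{tr}P^k(B)=k$ and $0\prec P^k(B)\prec I$.*

*Proof.* The trace and the weak inequalities are immediate. If $v'P^kv=0$, then $v$ is orthogonal to every column, so $v=0$. If $v'P^kv=\|v\|^2$, then $v$ lies in the span of every subset in the average. Expand $v$ in the first $r$ columns. Each $j\le r$ is omitted by some such subset contained in $\{1,\dots,r\}$, so every coefficient is zero. ∎

**Lemma 2** (Szász's inequality, in the form given by Han, 1978). *$\Delta_1(B)\ge\dots\ge\Delta_r(B)$. For complete subsets, $\Delta_s=E\log\sigma^2(j\mid S)$, where $j$ is uniform and $S$ is a uniform $(s-1)$-subset of the other indices.*

*Proof.* Let $(j_1,\dots,j_K)$ be a uniform permutation or, for windows, a uniform cyclic shift of $(1,\dots,K)$. Adding column $j$ to $S$ multiplies the Gram determinant by $\sigma^2(j\mid S)$. Therefore $\Delta_s=E\log\sigma^2(j_1\mid\{j_2,\dots,j_s\})$, which is nonincreasing in $s$. ∎

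**Lemma 3.** *Let $T$ be a nonsingular $r\times r$ matrix.*

*(i) $\ell_k(TB)-\ell_k(B)\le\operatorname{tr}\{TP^k(B)T'\}-k$.*

*(ii) If $T$ is lower triangular, then $\ell_s(TU)\ge\sum_{i\le s}\log T_{ii}^2-c_s$.*

*Proof.* (i) Let $O_S$ be an orthonormal basis of the span of $B_S$. The change in the log-determinant for $S$ is
$$\log\det(O_S'T'TO_S)\le\operatorname{tr}(O_S'T'TO_S)-k=\operatorname{tr}(TP_ST')-k .$$
Now average over $S$.

(ii) Deleting rows cannot increase a Gram determinant. The first $s$ rows of $TU_S$ have determinant $\det(U_{s,S})\prod_{i\le s}T_{ii}$. Square, take logarithms and average. ∎

**Lemma 4.** *Let $r=K$ and*
$$\varphi(s)=s\log\frac Ks+(K-s)\log\frac K{K-s}+2\min(s,K-s),$$
*with $\varphi(0)=\varphi(K)=0$. Then $\varphi$ is concave on $[0,K]$, $Ec_s\le\varphi(s)$, and $\varphi(k)\le k_*\gamma$.*

*Proof.* The first $s$ rows of $U$ are distributed as $(GG')^{-1/2}G$, where $G$ is an $s\times K$ standard Gaussian matrix. Thus $(\det U_{s,S})^2$ is distributed as $\det(G_SG_S')/\det(GG')$. By Bartlett's decomposition, the numerator is a product of $\chi^2_j$ variables and the denominator is a product of $\chi^2_{K-s+j}$ variables, $j=1,\dots,s$. The standard digamma bounds give $\log j-2/j\le E\log\chi^2_j\le\log j$. Hence
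$$Ec_s\le\log\binom Ks+2s .$$
Complementary minors of an orthogonal matrix have equal absolute values, so $Ec_s=Ec_{K-s}$, with $c_0=c_K=0$. We may therefore replace $2s$ by $2\min(s,K-s)$. The entropy bound on $\binom Ks$ then gives $Ec_s\le\varphi(s)$.

Each term of $\varphi$ is concave. The last claim follows from $(K-k_*)\log\{K/(K-k_*)\}\le k_*$. ∎

**Lemma 5.** *Let $B$ be a nonsingular $K\times K$ matrix, $1\le k<K$ and $m=\lfloor k/2\rfloor$. If $P^k(B)\preceq\{1-\delta(1-k/K)\}I$ with $\delta>0$, then*
$$\Delta_1-\Delta_{m+1}\le\log\frac1\delta+\frac{\Delta_{m+1}-\Delta_{k+1}}\delta .$$

*Proof.* Rescaling the columns changes neither the hypothesis nor the conclusion. So assume that they have unit length, which gives $\Delta_1=0$ and $\sigma^2(j\mid S)\le1$. For column $B_j$ and a uniform $k$-subset $S$,
$$\delta(1-k/K)\le B_j'(I-P^k)B_j=(1-k/K)\,E[\sigma^2(j\mid S)\mid j\notin S]. \tag{11}$$

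Now draw $j$ uniformly. Given $j$, draw two independent uniform $m$-subsets $S_1,S_2$ of the other indices. Put $V_i=\sigma^2(j\mid S_i)$ and $V=\sigma^2(j\mid S_1\cup S_2)$. Since $m\le k$, (11) implies that $\mu_j:=E[V_1\mid j]\ge\delta$. Since $V\le\min(V_1,V_2)$ and $V_1\le1$,
$$V_1\log(V_1/V_2)\le\log(V_1/V).$$
By independence and the convexity of $t\log t$, the conditional mean of the left side is at least $\mu_j\log\mu_j+\mu_jE[-\log V_2\mid j]$. The right side is nonnegative, so dividing by $\mu_j$ gives
$$E[-\log V_2\mid j]\le\log(1/\delta)+\delta^{-1}E[\log(V_1/V)\mid j].$$

Average over $j$. By Lemma 2, $E\log V_i=\Delta_{m+1}$. The size of $S_1\cup S_2$ is at most $k$ and is independent of $j$. Given $j$ and this size, the union is a uniform subset of the other indices. So Lemma 2 also gives $E\log V\ge\Delta_{k+1}$. ∎

**Lemma 6.** *Let $r=K$ and $B_h=\operatorname{diag}(h,h^2,\dots,h^K)U$ for $h>0$. As $h\to0$, $P^k(B_h)\to\operatorname{diag}(I_k,0)$ for every $k$.*

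*Proof.* Fix $S$ with $|S|=k$. Multiply $(B_h)_S$ on the right by the inverse of its top $k\times k$ block, which leaves its span unchanged. The top block becomes $I_k$, and entry $(i,j)$ with $j\le k<i$ becomes $O(h^{i-j})$. Hence every $P_S$ has the stated limit. ∎
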